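# An Area-Based Convergence Proof for the APQUA Algorithm in Economic Dispatch with Valve-Point Effects

Claude

*Autonomous unpublished manuscript*

***Abstract*—The APQUA algorithm of Absil, Sluysmans, and Stevens addresses the economic load dispatch problem by replacing each valve-point cost term with a linear spline and making every computed dispatch a new knot. Their main theorem states that, for Lipschitz-continuous piecewise-concave valve-point terms, the gap between the true and surrogate costs at the iterates tends to zero, whatever the accuracy of the subproblem solver. We give a simpler proof under the same hypotheses. The gap of a generating unit is the height of the triangle that the new knot adds under its spline, and these triangles have finite total area. No compactness or packing argument is needed, nor a Lipschitz bound on the surrogates. We also extend the theorem to continuous piecewise-concave terms and show that, in the Lipschitz piecewise-concave case, the gaps have a finite sum.**

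***Index Terms*—convergence analysis, economic dispatch, global optimization, linear spline, valve-point effect.**

## I. Introduction

In the economic load dispatch problem (ELDP), a demand for power has to be shared among generating units at least cost. The valve-point effect (VPE) puts ripples on the cost curves, so that local methods cannot certify a dispatch as optimal. Absil, Sluysmans, and Stevens [1] obtain such a certificate with their Adaptive Piecewise-Quadratic Under-Approximation (APQUA) algorithm, which calls a mixed-integer quadratic programming (MIQP) solver on successively refined surrogate problems. The guarantee rests on [1, Theorem 2]: if the VPE terms are Lipschitz continuous and piecewise concave, then the gap $\delta^m$ between the true and surrogate costs at the $m$th iterate tends to zero.

The proof in [1] first establishes a Lipschitz constant common to the cost and to all the surrogates. It then supposes that the gap stays large along a subsequence, extracts a convergent sub-subsequence by the Bolzano–Weierstrass theorem, and reaches a contradiction by comparing successive terms. This scheme was applied to a precursor of APQUA in [2, Theorem 2], and it is familiar from cutting-plane methods [3]. Its most economical form is a packing argument: the common Lipschitz constant keeps iterates with a large gap apart, and a bounded set has room for only finitely many of them. See [4, §7] for a recent bound of this kind for cutting planes.

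A different route is taken in [5], where the refinement rule makes the mesh arbitrarily fine in the active intervals. APQUA does not enforce this, and its surrogates need not converge to the cost. Related methods treat general separable nonconvexities [6] and dispatch with transmission losses [7].

In this paper, we follow the *area under each spline* instead of the positions of the iterates. A new knot adds to this area a triangle whose height is the gap of the unit. Since the total added area is finite and a tall triangle cannot be narrow, the heights tend to zero. The resulting proof (Theorem 2) has the following features. (i) It consists of the area formula for a triangle, one inequality, and a telescoping sum. (ii) It involves one unit and one knot insertion at a time, and never estimates the distance between two iterates. Subsequences, contradiction, and packing all disappear. (iii) The Lipschitz property is applied only to the given VPE term, so it does not have to be transferred to the surrogates.

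Filling the region under a curve with inscribed triangles is an idea of Archimedes [8], and the heights of such triangles are known as Faber–Schauder coefficients. The same geometry underlies the Sandwich and Chord algorithms [9], [10], which choose their knots so as to approximate the whole curve. Our contribution is to apply it to APQUA, where the knots are dictated by an inexact solver. To our knowledge, the theorem has not been proved in this way before.

Sections II and III recall the problem and the algorithm. Section IV proves all the optimality guarantees of [1], with the same numbering. Section V gives two complements, and Section VI concludes.

## II. Problem Statement

As in [1], we consider the static lossless ELDP with $n$ units and demand $p_D$:

$$\min_{p\in\mathbb R^n}\ f(p):=\sum_{i=1}^n \big(a_ip_i^2+b_ip_i+c_i+v_i(p_i)\big) \tag{1a}$$

$$\text{subject to}\quad \sum_{i=1}^n p_i=p_D,\qquad p_i^{\min}\le p_i\le p_i^{\max}\quad(i=1,\dots,n). \tag{1b}$$

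The feasible set defined by (1b) is assumed nonempty.

The VPE term $v_i$, written $f_i^{\rm VPE}$ in [1], comes with finitely many *kink points*. The smallest and the largest delimit an interval $I_i\supseteq[p_i^{\min},p_i^{\max}]$. Except in Section V-A, our hypotheses are those of [1]:

- $v_i$ is *piecewise concave*, i.e., concave on each closed interval between consecutive kink points;
- $v_i$ is *Lipschitz continuous* on $I_i$, with some constant $K_i$.

The usual example is the rectified sine $v_i(p_i)=d_i|\sin(e_i(p_i-p_i^{\min}))|$ with $d_i,e_i>0$, whose kink points are its zeros and for which $K_i=d_ie_i$.

## III. The APQUA Approach

The material of this section is due to [1].

### A. Surrogate Problems

At iteration $m$, unit $i$ has a finite set of knots $X_i^m\subset I_i$ that contains its kink points. (Knots outside $I_i$ would have no effect, because the endpoints of $I_i$ are knots.) Let $s_i^m$ be the function on $I_i$ that agrees with $v_i$ at the knots and is affine between consecutive knots. The *surrogate problem* is to minimize

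$$g^m(p):=\sum_{i=1}^n \big(a_ip_i^2+b_ip_i+c_i+s_i^m(p_i)\big) \tag{2}$$

subject to (1b). Its MIQP formulation [1, §III-C] plays no role in the analysis.

Between consecutive knots, $v_i$ is concave and thus lies above its chord. Therefore

$$s_i^m\le v_i\quad\text{on } I_i. \tag{3}$$

### B. Knot Update and Algorithm Statement

Write $\check g^m$ for the optimal value of the surrogate problem, and $\gamma^m\ge0$ for the tolerance given to the solver at iteration $m$.

**Algorithm 1** (APQUA [1]). Choose $\delta_{\rm tol}\ge0$ and initial knot sets $X_i^1$ containing the kink points. For $m=1,2,\dots$:

1. Obtain a feasible $\tilde p^m$ with $g^m(\tilde p^m)\le\check g^m+\gamma^m$.
2. Set $\delta^m=f(\tilde p^m)-g^m(\tilde p^m)$.
3. Set $X_i^{m+1}=X_i^m\cup\{\tilde p_i^m\}$ for every $i$.
4. Stop if $\delta^m<\delta_{\rm tol}$.

## IV. Optimality Guarantees

The hypotheses of Section II hold in this section, and $\check f$ is the optimal value of (1). The quadratic terms cancel in $f-g^m$, so that

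$$\delta^m=\sum_{i=1}^n\delta_i^m,\qquad \delta_i^m:=v_i(\tilde p_i^m)-s_i^m(\tilde p_i^m). \tag{4}$$

By (3), every $\delta_i^m$ is nonnegative. In particular, APQUA never stops when $\delta_{\rm tol}=0$.

The gap matters because it encloses the optimal value.

**Proposition 1.** *At every iteration, $f(\tilde p^m)-\delta^m-\gamma^m\le\check f\le f(\tilde p^m)$.*

*Proof.* The left-hand side equals $g^m(\tilde p^m)-\gamma^m$. This is at most $\check g^m$ by step 1, and $\check g^m\le\check f$ by (3). The other inequality holds because $\tilde p^m$ is feasible. ☐

We come to the main theorem.

**Theorem 2.** *Let the VPE terms be Lipschitz continuous and piecewise concave, and let $\delta_{\rm tol}=0$. Then, for any solver tolerances $\gamma^m$,*

$$\lim_{m\to\infty}\delta^m=0.$$

*Proof.* Fix $i$. Suppose that $x=\tilde p_i^m$ falls strictly between two consecutive knots $l<r$ of $X_i^m$. Then $s_i^{m+1}-s_i^m$ vanishes outside $[l,r]$, and its graph over $[l,r]$ forms a triangle of height $\delta_i^m$ with apex above $x$. Hence

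$$\int_{I_i}(s_i^{m+1}-s_i^m)=\tfrac12(r-l)\,\delta_i^m. \tag{5}$$

A chord never passes below its lower endpoint, so

$$\delta_i^m\le v_i(x)-\min\{v_i(l),v_i(r)\}\le K_i(r-l). \tag{6}$$

Together these give $(\delta_i^m)^2\le 2K_i\int_{I_i}(s_i^{m+1}-s_i^m)$. This also holds when $x$ is already a knot, both sides being zero. Summing over $m$ and using (3), we obtain for every $M$

$$\sum_{m=1}^M(\delta_i^m)^2\le 2K_i\int_{I_i}(s_i^{M+1}-s_i^1)\le 2K_i\int_{I_i}(v_i-s_i^1).$$

The last bound is finite and independent of $M$. Thus $\delta_i^m\to0$ for each $i$, and $\delta^m\to0$ by (4). ☐

The proof uses nothing about the solver except that $\tilde p_i^m\in I_i$. Its only input besides the Lipschitz hypothesis is the under-approximation property (3), which the method needs anyway for Proposition 1.

The remaining guarantees follow as in [1].

**Corollary 3.** *If $\delta_{\rm tol}=0$, then $\limsup_m f(\tilde p^m)\le\check f+\limsup_m\gamma^m$. If in addition $\gamma^m\to0$, then $f(\tilde p^m)\to\check f$.*

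*Proof.* Proposition 1 gives $\check f\le f(\tilde p^m)\le\check f+\delta^m+\gamma^m$, and $\delta^m\to0$ by Theorem 2. ☐

**Corollary 4.** *If $\delta_{\rm tol}>0$, then APQUA stops at some iteration $m$, and $f(\tilde p^m)<\check f+\delta_{\rm tol}+\gamma^m$.*

*Proof.* Until it stops, the run is also a run with $\delta_{\rm tol}=0$, so by Theorem 2 the test in step 4 is eventually met. Apply Proposition 1 at that iteration. ☐

## V. Complements

The two results below go beyond [1, Theorem 2] and are not needed for its proof.

### A. Continuous VPE Terms

The Lipschitz hypothesis served only to exclude tall narrow triangles, and continuity is enough for that.

**Proposition 5.** *Theorem 2 and Corollaries 3 and 4 remain true if each $v_i$ is only continuous on $I_i$ and piecewise concave.*

*Proof.* Fix $i$ and $\epsilon>0$. By uniform continuity, there is $\eta>0$ such that $|v_i(x)-v_i(y)|<\epsilon$ whenever $|x-y|<\eta$. If $\delta_i^m\ge\epsilon$, then the first inequality in (6) forces $r-l\ge\eta$, so the area (5) is at least $\epsilon\eta/2$. The areas (5) are nonnegative and add up to at most $\int_{I_i}(v_i-s_i^1)$, so this happens for finitely many $m$ only. Hence $\delta_i^m\to0$. The proofs of Proposition 1 and of the corollaries are unchanged. ☐

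Continuity cannot be dropped in turn. Take two units with range $[0,1]$, no quadratic terms, initial knots $\{0,1\}$, and $p_D=1$. Let $v_2=0$, and let $v_1$ be the concave function equal to $0$ at $0$ and to $1$ on $(0,1]$. With $\gamma^m=1$, the solver may return $\tilde p^m=(2^{-m},1-2^{-m})$, and then $\delta^m=1/2$ for all $m$.

### B. Summability and Iteration Count

Under the original hypotheses, a second telescoping sum bounds the gaps themselves rather than their squares. It replaces area with the product of length and change of slope, a quantity that also governs the error of the Sandwich algorithm [9]. We write $|J|$ for the length of an interval $J$.

**Proposition 6.** *Let the VPE terms be piecewise concave with Lipschitz constants $K_i$, and set $C=2\sum_{i=1}^nK_i|I_i|$. Then every run of APQUA satisfies $\sum_m\delta^m\le C$. If $\delta_{\rm tol}>0$, the run has at most $1+C/\delta_{\rm tol}$ iterations.*

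*Proof.* Fix $i$. For an interval $J=[l,r]$ between consecutive knots, use one-sided derivatives to define

$$\mu(J)=v_i'(l+)-v_i'(r-)\in[0,2K_i].$$

Let $\Phi^m=\sum_J|J|\,\mu(J)$, where $J$ ranges over the intervals between consecutive knots of $X_i^m$. Then $0\le\Phi^m\le2K_i|I_i|$.

Suppose that $x=\tilde p_i^m$ is interior to $J=[l,r]$, and let $t$ be its distance to a nearest endpoint $y$. Then $\delta_i^m$ is $t$ times the absolute difference between the slope of the chord joining $y$ to $x$ and that of the chord over $J$. By concavity, both slopes lie in $[v_i'(r-),v_i'(l+)]$, so $\delta_i^m\le t\,\mu(J)$.

The two intervals that replace $J$ have length at most $|J|-t$. Their values of $\mu$ add up to at most $\mu(J)$, because $v_i'(x+)\le v_i'(x-)$. Therefore

$$\Phi^m-\Phi^{m+1}\ge t\,\mu(J)\ge\delta_i^m.$$

If $x$ is already a knot, then $\Phi^m-\Phi^{m+1}=\delta_i^m=0$. Summing over $m$ and then over $i$ gives $\sum_m\delta^m\le C$. Finally, every iteration at which APQUA does not stop contributes at least $\delta_{\rm tol}$ to this sum. ☐

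This bound counts calls to the MIQP solver and says nothing about the cost of each call.

## VI. Conclusion

For Lipschitz-continuous piecewise-concave VPE terms, the convergence of APQUA follows from one observation: the squared gap of a unit is at most a constant times the area that the new knot adds under its spline. The same triangles handle continuous piecewise-concave terms.

The constraints entered the proof of Theorem 2 only through the inclusion $\tilde p_i^m\in I_i$. The proof therefore applies unchanged when further constraints, such as ramp limits, are imposed on both the original and the surrogate problems, provided that the solver returns feasible points and the knots are updated as in Algorithm 1.
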